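# Linear Symmetric Private Information Retrieval from MDS Coded Colluding Servers with Groupwise Keys

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study symmetric private information retrieval (SPIR) when the servers need not have any secret in common. Each of $K\ge2$ files is encoded separately onto $N$ servers by a linear $(N,M)$-MDS array code, which the designer may choose. Any $T$ servers may collude, and $N\ge M+T$. In place of common randomness, each group of $G\ge2$ servers holds an independent key. Put $J=M+T-1$ and $\pi=1-\binom{N-J}{G}/\binom NG$. Over every finite field of characteristic at least $J$, we prove that the capacity of linear schemes is $1-\frac{J}{\pi N}$ when the keys total at least $\frac{J}{\pi N-J}$ times the file size, and zero when they total less. Arbitrary schemes can exceed this rate by at most $\frac{M}{\pi K}$. Our scheme uses many Reed–Solomon codes at once. One code is not always enough: for $T=1$, $M\ge2$ and $G=N-M\ge3$, schemes that use one scalar MDS code, and are linear in both data and keys over its field, are bounded away from capacity.

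## I. Introduction

Private information retrieval lets a user fetch a file while hiding its index from the servers [1]. In the symmetric version, the other files must also stay hidden from the user, and this requires the servers to hold correlated randomness [2]. Sun and Jafar [3] found the SPIR capacity for replicated data. Wang and Skoglund considered MDS coded data, first without collusion [4] and then with $T$ colluding servers [5]. For linear schemes, [5] gives capacity $1-\frac{M+T-1}{N}$. The scheme there adds a random Reed–Solomon codeword to the answers of the star-product scheme of [6].

The model of [5] allows at most $T$ servers to pool what they see, yet it asks all $N$ servers to share a fresh secret for each retrieval. We ask what is lost if a secret can be shared by only $G$ servers, for instance by pairs. The mask used in [5] shows the difficulty. It is a codeword of a code with minimum distance $N-M-T+2$. Changing a key held by fewer servers than that cannot turn one codeword into another.

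Several works weaken the assumption of common randomness in other ways. In [7], [8] the servers store correlated, coded pieces of the randomness. Meel and Ulukus [9] use pairwise keys in graph-based storage, where a key sits with the two copies of a file. We take the model of independent groupwise keys from secure summation [10].

The closest earlier tool is the share conversion of Cramer, Damgård and Ishai [11]. It produces the mask of [5] from keys held by groups of size $N-M-T+2$. For smaller $G$, one can apply it to only $G+M+T-2$ of the servers, which gives rate $\frac{G-1}{G+M+T-2}$. We know of no capacity result for these smaller groups.

In this work we find the linear capacity and the least amount of key for every $G\ge2$, optimized over linear MDS array codes, in characteristic at least $M+T-1$. Both formulas of [5] remain valid once $N$ is replaced by $\pi N$, where $\pi$ is the fraction of groups that meet a given set of $M+T-1$ servers.

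Most of the work lies in achievability. We carry out the conversion of [11] with polynomials in $G$ variables, using the interpolation basis of Chung and Yao [12]. One batch of keys then masks parts of many Reed–Solomon codes simultaneously. Letting the evaluation points vary between stripes is an idea from the regenerating codes of Ye and Barg [13]. The Wronskian argument that fits the parts together is of the kind used for subspace designs [14].

## II. Model

### A. Notations

We write $[1:n]=\{1,\dots,n\}$ and $X_{\mathcal N}=(X_n)_{n\in\mathcal N}$. Entropies are in $q$-ary units, and $\binom ab=0$ for $a<b$. The polynomials of degree less than $j$ form the space $\mathbb F_q[x]_{<j}$. Throughout, $K\ge2$, $N\ge M+T$, $2\le G\le N$, and

$$J=M+T-1,\qquad \pi=1-\frac{\binom{N-J}{G}}{\binom NG},\qquad C^*=1-\frac{J}{\pi N}.$$

The number $\pi$ is also the probability that a uniformly random $J$-set meets a fixed $G$-set. Since $G\ge2$, we have $\pi>J/N$, so $C^*>0$.

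### B. Problem Description

**Database:** The files $W=(W_1,\dots,W_K)$ are independent and uniform on $\mathbb F_q^L$. The files other than $W_k$ are denoted by $W_{\bar k}$.

**Storage:** Server (node) $n$ stores $D_n=(D_{n,1},\dots,D_{n,K})$, where $D_{n,k}\in\mathbb F_q^{L/M}$ is a linear function of $W_k$. Any $M$ of $D_{1,k},\dots,D_{N,k}$ determine $W_k$, and so they are independent and uniform. The choice of this MDS array code is part of the scheme.

**Node keys:** Each $G$-subset $e\subseteq[1:N]$, called a group, has a finite-valued key $S_e$ known only to its members. The keys are independent of each other and of $W$. Their collection is $S$. A key of a smaller set of nodes, including private randomness, can be regarded as part of some $S_e$.

**User queries:** To retrieve $W_k$, the user draws finite-valued queries $Q^{[k]}=(Q_n^{[k]})_{n\in[1:N]}$ independently of $(W,S)$.

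**Node answers:** Node $n$ returns $A_n^{[k]}$, a fixed function of its query, its data and its keys. Following [5], a scheme is *linear* if

$$A_n^{[k]}=Q_n^{[k]}D_n+Z_n .$$

Here $Q_n^{[k]}$ is a matrix over $\mathbb F_q$, and the mask $Z_n$ is any function of the keys of node $n$ alone.

**$T$-private SPIR:** A scheme is *good* if the following hold for every $k$.

- *Decodability:* $H(W_k\mid A^{[k]},Q^{[k]})=0$.
- *User-privacy:* for each set $\mathcal T$ of $T$ nodes, the law of $Q_{\mathcal T}^{[k]}$ does not depend on $k$.
- *Database-privacy:* $I(W_{\bar k};A^{[k]},Q^{[k]})=0$.

The first and third conditions imply

$$I(W_{\bar k};A^{[k]}\mid W_k,Q^{[k]})=0,\qquad I(W;A^{[k]}\mid Q^{[k]})=L. \tag{1}$$

**Definition 1.** A good scheme has rate $R=L/\sum_nH(A_n^{[k]})$ and secrecy rate $\rho=H(S)/L$. By user-privacy, $R$ does not depend on $k$.

**Definition 2.** The linear capacity $C_G(\rho_0)$ is the supremum of $\liminf R$ over sequences of good linear schemes with $\limsup\rho\le\rho_0$. It is zero if there is no such sequence.

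## III. Main Result

**Theorem 1.** *If $\mathbb F_q$ has characteristic at least $M+T-1$, then*

$$C_G(\rho_0)=\begin{cases}1-\dfrac{M+T-1}{\pi N}, & \text{if }\rho_0\ge\dfrac{M+T-1}{\pi N-M-T+1},\\[2mm] 0,&\text{otherwise.}\end{cases}$$

*The upper bound holds in every characteristic.*

When there are many files, linearity costs almost nothing.

**Theorem 2.** *Every good scheme, linear or not, satisfies*

$$\max\Big\{R,\frac1{1+\rho}\Big\}\le C^*+\frac{M}{\pi K}.$$

In [5], every row of every file is encoded with the same code. With groupwise keys this can lose rate, even without collusion.

**Theorem 3.** *Let $T=1$, $G\le N-M$ and $GM\ge N-1$. Suppose each file is an $(L/M)\times M$ matrix, and all rows of all files are encoded by one $[N,M]$ MDS code over $\mathbb F_q$. Consider a good linear scheme whose keys are uniform vectors over $\mathbb F_q$ and whose masks are $\mathbb F_q$-linear in the keys. Then*

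$$R\le\frac{N-M}{N+\frac1{G-1}}.$$

*This is strictly less than $C^*$ whenever $M\ge2$ and $G=N-M\ge3$.*

*Remark:*

1. We have $\pi=1$ exactly when $G\ge N-M-T+2$. Theorem 1 then gives the formulas of [5]. So the group size used by [11] is the smallest one at which linear schemes lose nothing.

2. For fixed $G,M,T$, we have $C^*\to1-1/G$ as $N\to\infty$. The limit depends on neither the code dimension nor the collusion level. For $(N,M,T,G)=(20,4,3,3)$, the capacity is $217/388\approx0.559$. A common key gives $0.7$, and the use of [11] described in Section I gives $0.25$.

3. For $G=2$, we have $C^*=\frac{N-J}{2N-J-1}$, and a short scheme attains it. Let $y_n$ be the unmasked answers in one round of [5]. Let $h_n\in\mathbb F_q^{N-J}$ be the columns of a parity-check matrix of its masking code. Node $n\ge2$ sends $y_n+S_{\{1,n\}}$, and node 1 sends $h_1y_1-\sum_{n\ge2}h_nS_{\{1,n\}}$. This reveals exactly the syndrome $\sum_nh_ny_n$, using $2N-J-1$ symbols.

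4. The smallest strict case stated in Theorem 3 is $(N,M,T,G)=(5,2,1,3)$. There the bound is $6/11$, while $C^*=5/9$.

5. Our general scheme approaches capacity only for very long files. We do not determine the capacity in general when the characteristic is below $J$, nor the capacity of unrestricted schemes for fixed $K$.

## IV. Converse

We show that $J$ answers reveal nothing about the database, or almost nothing for general schemes. Their entropy must therefore come from the keys of $J$ nodes, and those nodes see only a fraction $\pi$ of the groups. We twice use the fact that

$$I(X;A\mid B)\le I(X;A\mid B,B')\quad\text{if $X$ is independent of $(B,B')$}. \tag{2}$$

Indeed, the two sides then equal $I(X;A,B)$ and $I(X;A,B,B')$.

For Lemmas 4 and 5, fix a set $\mathcal N$ of $J$ nodes and a subset $\mathcal M\subseteq\mathcal N$ of size $M$. For $i\in\mathcal M$, the set $\mathcal T_i=(\mathcal N\setminus\mathcal M)\cup\{i\}$ has size $T$.

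Lemma 4 corresponds to the central step of [5], which is argued there for optimal schemes with a common key. We need it for every linear scheme, so we give a separate proof.

**Lemma 4.** *In a good linear scheme, $I(W;A_{\mathcal N}^{[k]}\mid Q^{[k]})=0$ for every $k$.*

*Proof:* Let $\chi$ be a nontrivial additive character of $\mathbb F_q$, and let $\mathbf q$ be in the support of $Q^{[k]}$. Given $W$ and $Q^{[k]}=\mathbf q$, the Fourier coefficient of the law of $A^{[k]}_{\mathcal N}$ at $v=(v_n)_{n\in\mathcal N}$ is

$$\chi\Big(\sum_{j=1}^KF_j(\mathbf q)\Big)\cdot\mathbb E\,\chi(\langle v,Z_{\mathcal N}\rangle),\qquad F_j(\mathbf q)=\sum_{n\in\mathcal N}v_n^{\mathrm T}\mathbf q_{n,j}D_{n,j}.$$

Here $\mathbf q_{n,j}$ is the part of $\mathbf q_n$ acting on file $j$, so $F_j(\mathbf q)$ is a linear form in $W_j$. We must show that the coefficient does not depend on $W$. We may assume that the second factor, which involves neither $k$ nor $\mathbf q$, is nonzero.

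By (1), the coefficient does not depend on $W_{\bar k}$. A nonzero linear form takes every value, so

$$F_j(\mathbf q)=0\quad\text{whenever $\mathbf q$ is a possible query for a file other than $j$.} \tag{3}$$

It remains to treat $F_k(\mathbf q)$. Take $k'\ne k$ and $i\in\mathcal M$. By user-privacy, some $\mathbf q'$ in the support of $Q^{[k']}$ agrees with $\mathbf q$ on $\mathcal T_i$. By (3),

$$F_k(\mathbf q)=F_k(\mathbf q)-F_k(\mathbf q'),$$

and the right side involves only the $D_{n,k}$ with $n\in\mathcal M\setminus\{i\}$. The vectors $(D_{n,k})_{n\in\mathcal M}$ are coordinates for $W_k$. In these coordinates, $F_k(\mathbf q)$ does not depend on $D_{i,k}$ for any $i$. Hence $F_k(\mathbf q)=0$. $\square$

**Lemma 5.** *In any good scheme, $\sum_{k=1}^KI(W;A_{\mathcal N}^{[k]}\mid Q^{[k]})\le M\,H(A^{[1]}\mid Q^{[1]})$.*

*Proof:* Let $B_i=(D_{\mathcal M\setminus\{i\}},S)$. Then

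$$\begin{aligned}
I(W;A_{\mathcal N}^{[k]}\mid Q^{[k]})
&\overset{(a)}=I\big((D_{i,k})_{i\in\mathcal M};A_{\mathcal N}^{[k]}\mid Q^{[k]}\big)\\
&\overset{(b)}\le\sum_{i\in\mathcal M}I(D_{i,k};A_{\mathcal N}^{[k]}\mid D_{i,[1:k-1]},B_i,Q^{[k]})\\
&\overset{(c)}=\sum_{i\in\mathcal M}I(D_{i,k};A_{\mathcal T_i}^{[k]}\mid D_{i,[1:k-1]},B_i,Q^{[k]})\\
&\overset{(d)}=\sum_{i\in\mathcal M}I(D_{i,k};A_{\mathcal T_i}^{[1]}\mid D_{i,[1:k-1]},B_i,Q^{[1]}).
\end{aligned}$$

Step (a) uses (1) and the MDS property. Step (b) uses the chain rule and (2). In (c), the conditioning determines the answers of $\mathcal M\setminus\{i\}$. For (d), each term is the expectation of a function of the queries to $\mathcal T_i$ alone, so user-privacy applies.

Now sum over $k$. By the chain rule, each $i$ contributes $I(D_i;A^{[1]}_{\mathcal T_i}\mid B_i,Q^{[1]})\le H(A^{[1]}\mid Q^{[1]})$. $\square$

Let $\mathbb E_{\mathcal N}$ denote the average over all sets of $J$ nodes.

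**Lemma 6.** *In any scheme, $\mathbb E_{\mathcal N}H(A_{\mathcal N}^{[k]}\mid W,Q^{[k]})\le\pi\,H(A^{[k]}\mid W,Q^{[k]})$.*

*Proof:* We drop the superscripts. Order the groups and put $s_e=I(S_e;A\mid(S_{e'})_{e'<e},W,Q)$. Since $(S,W,Q)$ determines $A$, we have $\sum_es_e=H(A\mid W,Q)$.

Let $E$ be the set of groups that meet $\mathcal N$. Since $(S_E,W,Q)$ determines $A_{\mathcal N}$,

$$H(A_{\mathcal N}\mid W,Q)=I(S_E;A_{\mathcal N}\mid W,Q)\le I(S_E;A\mid W,Q)\le\sum_{e\in E}s_e .$$

The last step uses the chain rule and (2). Each group belongs to $E$ with probability $\pi$. $\square$

*Proof of the converse in Theorem 1, and of Theorem 2:* Put

$$H_k=H(A^{[k]}\mid Q^{[k]}),\qquad \varepsilon_k=\mathbb E_{\mathcal N}I(W;A^{[k]}_{\mathcal N}\mid Q^{[k]}).$$

By (1), $H_k-L=H(A^{[k]}\mid W,Q^{[k]})\le H(S)$. Therefore

$$H_k\le L\min\{1/R,\ 1+\rho\}. \tag{4}$$

Han's inequality [15], used as in [5], gives the first inequality below, and Lemma 6 gives the second:

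$$\frac JNH_k\le\mathbb E_{\mathcal N}H(A^{[k]}_{\mathcal N}\mid Q^{[k]})\le\varepsilon_k+\pi(H_k-L).$$

Rearranging,

$$L\le C^*H_k+\varepsilon_k/\pi. \tag{5}$$

For a linear scheme, $\varepsilon_k=0$ by Lemma 4. Then (4) and (5) give $R\le C^*$ and $\rho\ge1/C^*-1=J/(\pi N-J)$.

For a general scheme, Lemma 5 gives $\sum_k\varepsilon_k\le MH_1$. Averaging (5) over $k$ and applying (4) proves Theorem 2. $\square$

*Proof of Theorem 3:* Let $\mathcal C$ be the storage code. The mask $(Z_1,\dots,Z_N)$ is uniform on a linear space $\mathcal Z$. This space is spanned by the images of single key symbols, each supported on at most $G$ nodes. Let $V_n$ be the projection of $\mathcal Z$ to node $n$, and let

$$\Delta=\sum_n\dim V_n\le\sum_nH(A_n^{[k]}).$$

For $c\in\mathcal C$ and $u=(u_1,\dots,u_N)$, write $c\star u=(c_nu_n)_n$. Define

$$\mathcal U=\{u:\ c\star u\in\mathcal Z\text{ for all }c\in\mathcal C\}.$$

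Let $X_n\subseteq V_n$ be the projection of $\mathcal U$ to node $n$. Number the nodes so that $\dim X_n$ is nonincreasing, and put $h=\dim X_M$.

*Step 1: two bounds on $L$.* Given the files and queries, the answer is uniform on a coset of $\mathcal Z$. By (1), this coset does not depend on the undesired files. So the $N$ query columns that act on one row of an undesired file form an element of $\mathcal U$. Every file is undesired for some request. By user-privacy, every column of every possible query to node $n$ therefore lies in $X_n$.

Decodability now requires the image of $\bigoplus_nX_n$ modulo $\mathcal Z$ to have dimension at least $L$. This image is spanned by the $X_n$ with $n>M$. To see this, take $n\le M$ and $u\in\mathcal U$, and reduce modulo $c\star u$, where $c$ equals 1 at $n$ and 0 on the rest of $[1:M]$. Hence

$$L\le\Delta-\dim\mathcal Z,\qquad L\le(N-M)h. \tag{6}$$

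*Step 2: a bound on $\Delta$.* Extending the scalars preserves dimensions, supports and the MDS property. So in this step we may choose generic $u^1,\dots,u^h\in\mathcal U$, whose projections to each of the first $M$ nodes are linearly independent. The space $\sum_i\mathcal C\star u^i\subseteq\mathcal Z$ then has dimension $Mh$. Complete a basis of it to a basis of $\mathcal Z$ by adding $\dim\mathcal Z-Mh$ vectors, each supported on at most $G$ nodes.

Consider tuples of linear functionals $\varphi_n\in V_n^*$, a space of dimension $\Delta$. Impose two kinds of equations:

- $\varphi_1(u^i_1)=\dots=\varphi_N(u^i_N)$ for each $i$;
- $\varphi_n(y_n)=0$ for each added basis vector $y$ and each $n$ in its support.

For any solution, the map $y\mapsto(\varphi_n(y_n))_n$ sends $\mathcal Z$ into $\mathcal C$. A vector supported on at most $G\le N-M$ nodes goes to a codeword of weight at most $N-M$, which is zero. Such vectors span $\mathcal Z$, so every $\varphi_n$ is zero. Counting equations gives

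$$\Delta\le(N-1)h+G(\dim\mathcal Z-Mh).$$

Combining this with (6) and $GM\ge N-1$,

$$(G-1)\Delta\ \ge\ GL+(GM-N+1)h\ \ge\ \frac{(G-1)N+1}{N-M}\,L,$$

which is the stated bound.

*Step 3: strictness.* For $T=1$ and $G=N-M$, substitution gives

$$C^*=\frac{N-M}{N+M/\big(\binom{N-1}{M}-1\big)}.$$

If $M\ge2$ and $G\ge3$, then $\binom{N-1}M=\sum_i\binom Mi\binom{G-1}i>1+M(G-1)$. So $C^*$ exceeds the bound. $\square$

## V. Achievability

Assume that the characteristic is at least $J$. A linear scheme over an extension of $\mathbb F_q$ is also a linear scheme over $\mathbb F_q$, with the same $R$ and $\rho$. We may therefore take $q$ as large as we wish.

Let $\Lambda$ be the set of all $N$-tuples of distinct elements of $\mathbb F_q$. We call its members *types*. The scheme has $b$ parallel rounds of each type, indexed by $\tau=(\mu,i)\in\Lambda\times[1:b]$. Each node sends one symbol per round, so the answers form a vector in $\mathcal V=(\mathbb F_q^N)^{\Lambda\times[1:b]}$. The interference will lie in

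$$\mathcal P=\bigoplus_{(\mu,i)}\mathrm{RS}_J(\mu)\subseteq\mathcal V,\qquad\mathrm{RS}_J(\mu)=\{(p(\mu_n))_n:\ p\in\mathbb F_q[y]_{<J}\}.$$

A *local mask* is a vector $Z\in\mathcal V$ that is linear in independent uniform key symbols, and whose entries at each node involve only that node's keys. It is uniform on its range $\mathcal Z$. For small $G$ we cannot have $\mathcal Z=\mathcal P$. It is enough, however, that $\mathcal Z$ contain $\mathcal P$.

**Lemma 7.** *Suppose a local mask uses $\sigma<(Nb-M)|\Lambda|$ key symbols and satisfies $\mathcal Z\supseteq\mathcal P$. Then there is a good linear scheme with these keys that downloads $Nb|\Lambda|$ symbols and has $L\ge(Nb-M)|\Lambda|-\sigma$.*

*Proof:* We first assign positions $(\tau,n)$ to *stripes*. Each stripe has a type, and it is complete once it has $M$ positions. Keep one incomplete stripe of each type, opening a new one whenever a stripe is completed.

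Start with $X=\mathcal Z$. While $X\ne\mathcal V$, choose a round $\tau=(\mu,i)$ whose copy of $\mathbb F_q^N$ is not contained in $X$. That copy is spanned by $\mathrm{RS}_J(\mu)$ together with any $N-J$ unit vectors. Hence at least $J+1>M$ of its unit vectors lie outside $X$. Choose one of them at a node $n$ that the incomplete stripe of type $\mu$ has not yet used. Assign $(\tau,n)$ to that stripe, and enlarge $X$ by this unit vector.

The process selects $\dim\mathcal V-\dim\mathcal Z\ge Nb|\Lambda|-\sigma$ positions, whose unit vectors are independent modulo $\mathcal Z$. Discard the incomplete stripes, losing fewer than $M|\Lambda|$ positions. Let $L$ be the number of positions left.

**Database:** File $j$ consists of one polynomial $w_{j,s}\in\mathbb F_q[y]_{<M}$ for each complete stripe $s$. It has $L$ symbols.

**Storage:** If $s$ has type $\mu$, node $n$ stores $w_{j,s}(\mu_n)$. This is an $(N,M)$-MDS array code.

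**Queries:** Let $k$ be the desired index. For each round $\tau=(\mu,i)$, each file $j$ and each stripe $s$ of type $\mu$, the user draws an independent uniform $u_{\tau,j,s}\in\mathbb F_q[y]_{<T}$. Node $n$ receives the coefficient $u_{\tau,j,s}(\mu_n)$, increased by 1 if $j=k$ and $(\tau,n)$ is assigned to $s$. Any $T$ nodes see independent uniform symbols, so user-privacy holds.

**Answers:** In round $\tau=(\mu,i)$, node $n$ combines its stored symbols of type $\mu$ with these coefficients and adds its entry of $Z$. Each product $u_{\tau,j,s}w_{j,s}$ has degree less than $J$. So the answer vector is $p+x+Z$, where $p\in\mathcal P$. The vector $x$ has entry $w_{k,s}(\mu_n)$ at each position $(\tau,n)$ assigned to $s$, and is zero elsewhere.

Since $p\in\mathcal Z$, the answer given the files and queries is uniform on $x+\mathcal Z$. This law depends only on $W_k$, which proves database-privacy. The coset determines $x$, because the selected unit vectors are independent modulo $\mathcal Z$. The user thus obtains $M$ distinct evaluations of each $w_{k,s}$ and decodes $W_k$. $\square$

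It remains to cover $\mathcal P$ with about $(\dim\mathcal P)/\pi$ key symbols. We build the mask from blocks that use one key symbol per group.

**Key polynomials:** Let $\lambda=(\lambda_1,\dots,\lambda_N)$ be affine functions of $z=(z_1,\dots,z_{G-1})$. Call $\lambda$ *generic* if any $G$ of the hyperplanes $x=\lambda_n(z)$ in $\mathbb F_q^G$ meet in exactly one point, and no $G+1$ of them meet. Given key symbols $(\xi_e)$, one for each group, define

$$g(x,z)=\sum_{|e|=G}\xi_e\prod_{n\notin e}\big(x-\lambda_n(z)\big).$$

**Lemma 8.** *Node $n$ can compute $g(\lambda_n(z),z)$ from its own keys. If $\lambda$ is generic, then $g$ ranges over all polynomials in $(x,z)$ of total degree at most $N-G$.*

*Proof:* The terms with $n\notin e$ vanish when $x=\lambda_n(z)$, which proves the first claim.

The second claim is the observation of [12]. At the common point of the hyperplanes indexed by $e$, the product belonging to $e$ is nonzero and all the other products vanish. So the $\binom NG$ products are linearly independent. The space of polynomials of degree at most $N-G$ in $G$ variables also has dimension $\binom NG$. $\square$

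Let $\mathcal Y$ be the space of those polynomials whose degree in $x$ is, in addition, less than $J$. Removing the monomials divisible by $x^J$ gives

$$\dim\mathcal Y=\binom NG-\binom{N-J}G=\pi\binom NG. \tag{7}$$

This is the same fraction $\pi$ that appears in Lemma 6.

We will evaluate $z$ on a grid. Fix distinct $\zeta_0,\dots,\zeta_{N-G}\in\mathbb F_q$. Let $\Theta$ be the set of $t\in\mathbb Z_{\ge0}^{G-1}$ with $|t|=\sum_lt_l\le N-G$. For $t\in\Theta$, put

$$z^{(t)}=(\zeta_{t_1},\dots,\zeta_{t_{G-1}}),\qquad\nu_t(z)=\prod_{l=1}^{G-1}\prod_{j=0}^{t_l-1}(z_l-\zeta_j),\qquad\kappa(t)=\min\{J,\ N-G-|t|+1\}.$$

The Newton polynomials $\nu_t$ are unitriangular in the monomials. Hence

$$\mathcal Y=\bigoplus_{t\in\Theta}\nu_t(z)\,\mathbb F_q[x]_{<\kappa(t)},\qquad\sum_{t\in\Theta}\kappa(t)=\dim\mathcal Y. \tag{8}$$

Moreover $\nu_t(z^{(t)})\ne0$, and $\nu_t(z^{(t')})=0$ unless $t'\ge t$ in every coordinate.

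**Masks:** The decomposition (8) favors low powers of $x$, whereas $\mathcal P$ needs all $J$ coefficients equally. We correct this by the substitution $x=1/(y-a)$, using different values of $a$ in different blocks.

A *block* consists of an element $a\in\mathbb F_q$, a generic $\lambda$, public coefficients $\omega_{t,i}\in\mathbb F_q$ for $t\in\Theta$ and $i\in[1:b]$, and its own key polynomial $g$. Call $t$ *usable* if the $N$ values $\lambda_n(z^{(t)})$ are distinct and nonzero. For usable $t$, define

$$\mu(t)=\Big(a+\frac1{\lambda_n(z^{(t)})}\Big)_n\in\Lambda,\qquad c_t(g)=\Big(\lambda_n(z^{(t)})^{1-J}\,g\big(\lambda_n(z^{(t)}),z^{(t)}\big)\Big)_n\in\mathbb F_q^N.$$

The block adds $\omega_{t,i}\,c_t(g)$ to round $(\mu(t),i)$, for every usable $t$ and every $i$. By Lemma 8, a sum of blocks is a local mask.

Let $\iota_a:\mathbb F_q[x]_{<J}\to\mathbb F_q[y]_{<J}$ be the linear map with $x^j\mapsto(y-a)^{J-1-j}$. If $g\in\mathcal Y$, then $c_t(g)$ is the evaluation of $\iota_a\,g(\cdot,z^{(t)})$ at the points $\mu(t)$. So each block maps $\mathcal Y$ into $\mathcal P$. We will show that these images can be made to span $\mathcal P$ with almost no waste.

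**Lemma 9.** *Let $U$ be a space of linear functionals on $\mathbb F_q[y]_{<J}$, and let $1\le\kappa\le J$. For all but at most $J^2$ values of $a$, the pairing of $U$ with $\iota_a(\mathbb F_q[x]_{<\kappa})$ has rank $\min\{\dim U,\kappa\}$. This rank is at least $\kappa\dim U/J$.*

*Proof:* For $\varphi\in U$, let $\hat\varphi(a)=\varphi\big((y-a)^{J-1}\big)$, a polynomial in $a$ of degree less than $J$. The characteristic exceeds $J-1$, so all $\binom{J-1}j$ are nonzero and $\varphi\mapsto\hat\varphi$ is injective. For $j<J$, the $j$th derivative of $\hat\varphi$ is a nonzero constant times $\varphi(\iota_ax^j)$.

Let $h=\min\{\dim U,\kappa\}$, and assume $h\ge1$. Choose $\varphi_1,\dots,\varphi_h\in U$ such that the $\hat\varphi_l$ are monic of distinct degrees $n_1,\dots,n_h<J$. Their Wronskian has degree at most $J^2$. Its leading coefficient is the Vandermonde product $\prod_{l<l'}(n_{l'}-n_l)$, which is nonzero. Away from its roots, the matrix $(\varphi_l(\iota_ax^j))_{1\le l\le h,\,0\le j<h}$ is invertible.

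The last claim holds because $\dim U\le J$ and $\kappa\le J$. $\square$

Let $\delta=N^22^N/q$, and take $q$ large enough that $\delta<1$. Put

$$\beta=q^{N(G-1)+1}\,\frac{\dim\mathcal Y}{J}.$$

**Lemma 10.** *Take $m$ blocks for every pair $(a,\lambda)$ with $\lambda$ generic, and let $b=\lfloor(1-\delta)^3m\beta\rfloor$. For all large $m$, the coefficients $\omega$ can be chosen so that $\mathcal Z\supseteq\mathcal P$.*

*Proof:* Choose all coefficients independently and uniformly. The blocks have separate keys, so by Lemma 8, $\mathcal Z$ contains the image of $\mathcal Y$ under each block. It suffices to show that, with positive probability, no nonzero functional on $\mathcal P$ vanishes on all these images.

Write a nonzero functional as $f=(f_{\mu,i})$, where each $f_{\mu,i}$ is a functional on $\mathbb F_q[y]_{<J}$. Put

$$U_\mu=\operatorname{span}\{f_{\mu,i}:i\in[1:b]\},\qquad u=\sum_{\mu\in\Lambda}\dim U_\mu\ge1.$$

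*Step 1: one block.* The value of $f$ on the image of $g\in\mathcal Y$ is

$$\sum_{t\text{ usable}}\varphi_t\big(\iota_a\,g(\cdot,z^{(t)})\big),\qquad\varphi_t=\sum_i\omega_{t,i}f_{\mu(t),i}.$$

The $\varphi_t$ are independent, and $\varphi_t$ is uniform on $U_{\mu(t)}$. The first sum defines a bilinear pairing of $\bigoplus_{t\text{ usable}}U_{\mu(t)}$ with $\mathcal Y$. Let $r(a,\lambda)$ be its rank. Then $f$ vanishes on the image of $\mathcal Y$ with probability $q^{-r(a,\lambda)}$.

Keep only the summands of (8) with $t$ usable, and order them by $|t|$. The vanishing pattern of the $\nu_t$ makes the pairing block triangular. Its rank is at least the sum of the diagonal ranks, so

$$r(a,\lambda)\ge\sum_{t\text{ usable}}\operatorname{rank}\big(U_{\mu(t)},\ \iota_a(\mathbb F_q[x]_{<\kappa(t)})\big). \tag{9}$$

*Step 2: summing over $(a,\lambda)$.* Fix $t\in\Theta$ and $\mu\in\Lambda$. At least $q-N-J^2\ge(1-\delta)q$ values of $a$ avoid both the points $\mu_n$ and the exceptions of Lemma 9 for $(U_\mu,\kappa(t))$.

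Fix such an $a$. Then $t$ is usable with $\mu(t)=\mu$ exactly when

$$\lambda_n(z)=\frac1{\mu_n-a}+\langle\alpha_n,z-z^{(t)}\rangle\quad\text{for all }n,$$

where the $\alpha_n\in\mathbb F_q^{G-1}$ are arbitrary. This gives $q^{N(G-1)}$ choices of $\lambda$. Such a $\lambda$ is generic if the following determinants are all nonzero:

- the determinant with rows $(1,\alpha_n)$, for each set of $G$ nodes;
- the determinant with rows $(1,\frac1{\mu_n-a},\alpha_n)$, for each set of $G+1$ nodes.

In each determinant the fixed columns are linearly independent, so it is a nonzero polynomial of degree $G-1$ in the $\alpha_n$. There are at most $2^N$ of these determinants. By the Schwartz–Zippel bound, a fraction at least $1-\delta$ of the choices is generic.

Summing (9), and using Lemma 9 and (8), we get

$$\sum_{(a,\lambda)}r(a,\lambda)\ \ge\ (1-\delta)^2q^{N(G-1)+1}\sum_{t\in\Theta}\sum_{\mu\in\Lambda}\frac{\kappa(t)\dim U_\mu}{J}\ =\ (1-\delta)^2\beta u.$$

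*Step 3: union bound.* The blocks have independent coefficients. So $f$ vanishes on all the images with probability at most $q^{-(1-\delta)^2m\beta u}$. A given family $(U_\mu)$ arises from at most $q^{bu}$ functionals $f$. Its total contribution is at most

$$q^{(b-(1-\delta)^2m\beta)u}\le q^{-\delta(1-\delta)^2m\beta}.$$

The number of families does not depend on $m$. Hence the failure probability tends to zero as $m\to\infty$. $\square$

*Proof of achievability in Theorem 1:* Fix coefficients as in Lemma 10. They are constants of the scheme, so decoding and both privacy conditions will hold exactly.

There are at most $q^{NG+1}$ pairs $(a,\lambda)$, so the mask uses $\sigma\le mq^{NG+1}\binom NG$ key symbols. Also $|\Lambda|\ge(1-\delta)q^N$. By (7),

$$\limsup_{m\to\infty}\frac{\sigma}{b|\Lambda|}\le\frac{J\binom NG}{(1-\delta)^4\dim\mathcal Y}=\frac{J}{(1-\delta)^4\,\pi}.$$

Since $J/\pi<N$, Lemma 7 applies when $q$ and then $m$ are large. It gives good linear schemes with

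$$R\ge1-\frac{\sigma}{Nb|\Lambda|}-\frac{M}{Nb},\qquad\rho\le\frac{\sigma}{(Nb-M)|\Lambda|-\sigma}.$$

Let $m\to\infty$ and then $q\to\infty$. These bounds approach $1-\frac J{\pi N}$ and $\frac{J}{\pi N-J}$, matching the converse. $\square$
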